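\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{The Limits of Pairwise R\'enyi Bounds for Composite Hypothesis Testing in Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exponential families in which finite sample R\'enyi bounds for composite hypothesis testing reduce to a single pair of distributions. The family is regular and minimal of dimension $k\geq2$, and each hypothesis is a compact convex set of mean parameters. Bayesian mixtures leave the pairwise R\'enyi converse unchanged for all such hypotheses if and only if the variance of each linear statistic is affine on the hyperplanes where its mean is constant. We classify these families: up to an affine map, the graph of the cumulant function lies on one of $k+3$ explicit hypersurfaces. In every other family there are hypotheses and a Type I error rate for which a prior with two atoms improves the converse by a fixed factor at every sample size. For Gaussian observations in $\R^d$ with unknown mean and noise level, the factor can grow at least as fast as $n^{(d-1)/4}$. The R\'enyi projection test keeps its error guarantee for all such hypotheses if and only if the same variances are concave on these hyperplanes. This is the weak Ma--Trudinger--Wang condition of optimal transport. On a finite alphabet with binary sufficient statistics, it holds only for products of saturated models. Least favourable pairs exist for all such hypotheses only in the Gaussian shift family.
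\end{abstract}

\begin{IEEEkeywords}
Composite Hypothesis Testing, R\'enyi Projection, Strong Converse, Bayesian Mixtures, Exponential Families, Variance Function, Least Favourable Distributions
\end{IEEEkeywords}

%##################################################
\section{Introduction}

A binary hypothesis test uses $n$ observations to choose between a null and an alternative. Its Type I error is held below a level $\varepsilon$, and one asks how small the Type II error can then be. If each hypothesis is a single law, R\'enyi divergences bound the answer at every sample size~\cite{bruno}. If each hypothesis is a class of laws, both errors are taken in the worst case, and a natural strategy is to replace the two classes by their closest pair.

Vera-Sig\"uenza and Esposito~\cite{source} develop this strategy in three steps. They apply the R\'enyi converse to every pair and keep the strongest bound. For convex classes of laws, under compactness and support conditions, they show that the likelihood ratio of a joint R\'enyi projection controls both errors uniformly. For two separated intervals in a one parameter exponential family, they show that the projected pair is least favourable. They ask whether their converse becomes tighter when it is applied to Bayesian mixtures of product laws~\cite[Sec.~VIII]{source}.

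A convex class of full support laws on a finite alphabet and an interval in a one parameter family have a common description. Each is a convex set of mean parameters in an exponential family. In a general exponential family, such a class need be neither closed under mixing nor stochastically ordered. In this work, we find exactly the families in which mixtures cannot improve the first step, and the families in which the second and third steps remain valid.

For convex classes on a finite alphabet, Mosonyi, Szil\'agyi, and Weiner~\cite{msw} show that the composite error exponents equal the worst pairwise ones. They also show that an alternative with two elements can break this equality for the strong converse exponent, so some form of convexity is needed. Huber and Strassen~\cite{hs} obtain least favourable pairs for classes generated by two-alternating capacities. G\"ul~\cite{gul1,gul2} shows that such a pair is a projection at every order in $(0,1)$, and that the reverse implication fails. Burnashev~\cite{burnashev} observes that the closest pair is least favourable for convex sets of Gaussian means.

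The closest earlier work on achievability is that of Goldenshluger, Juditsky, and Nemirovski~\cite{gjn}. They prove the uniform error bound at order $1/2$ for convex parameter sets in a \emph{good observation scheme}, where all log moment generating functions of the relevant statistics are finite and concave in the parameter. This sufficient condition covers Gaussian shift, Poisson, and categorical observations and their products. It excludes, for example, Gaussian observations with unknown variance. Polyanskiy and Wu~\cite{pw} use concavity of standard deviations in a related estimation problem. Gr\"unwald et al.~\cite{grunwald} compare covariance matrices to decide when a likelihood ratio has expectation at most one over an entire exponential family.

Two other subjects enter our answer. The first is the curvature condition of Ma, Trudinger, and Wang~\cite{mtw}, which Loeper~\cite{loeper} and Kim and McCann~\cite{km} relate to a maximum principle. Khan and Zhang~\cite{kz} study it for costs built from convex potentials, including several cumulant functions. The second is the classification of exponential families by their variance functions. Casalis~\cite{casalis} lists the simple quadratic families, and Hassairi~\cite{hassairi} shows that they generate $k+3$ orbits under an action of the linear group of $\R^{k+1}$.

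To our knowledge, none of these works characterises the families in which the pairwise converse, the projected test, or least favourability is valid for all convex hypotheses.

\subsection{Contributions}

Fix a regular minimal exponential family of dimension $k\geq2$ with sufficient statistic $T$, and consider classes given by compact convex sets of means. Call the family \emph{slice affine}, or \emph{slice concave}, if the variance of every $\eta\cdot T$ is an affine, or concave, function of the mean $m$ on each hyperplane where $\eta\cdot m$ is constant.

\begin{enumerate}
\item We answer the mixture question of~\cite{source} for these classes. In a slice affine family, mixtures never improve the R\'enyi converse. In every other family, for some classes and some rate, they improve it by a fixed factor at every sample size. See Section~\ref{sec:converse}.

\item We classify the slice affine families. The condition forces the graph of the cumulant function to be described by the exponential map of a commutative algebra of dimension $k+2$. This leaves $k+3$ normal forms. See Section~\ref{sec:normal}.

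\item We show that the guarantee for the projected test in~\cite[Thm.~2]{source} holds for all classes if and only if the family is slice concave. This covers families that are not good observation schemes. When the condition fails, there are classes for which no test meets the guarantee if the parameter may change between observations. See Section~\ref{sec:achievability}.

\item On a finite alphabet with binary sufficient statistics, only products of saturated models are slice concave. In every other such model there is an i.i.d.\ problem in which no choice of score or threshold attains the optimal exponent. See Section~\ref{sec:binary}.

\item We show that every family other than the Gaussian shift family has classes with no least favourable pair at any sample size. See Section~\ref{sec:lf}.

\item We give two examples in which the losses are large. Mixtures can improve the R\'enyi converse by an arbitrarily high power of $n$ as the dimension grows. Calibrated projected tests can miss the phase transition threshold by a factor approaching $k$. See Section~\ref{sec:examples}.
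\end{enumerate}

%##################################################
\section{Problem formulation and definitions}

\subsection{Problem formulation}

Let $\mu$ be a $\sigma$-finite measure on $\mathcal X$, and let $T:\mathcal X\to\R^k$ be measurable and not concentrated on an affine hyperplane. Assume that the cumulant function $\psi(\theta)=\log\int e^{\theta\cdot T}d\mu$ is finite exactly on a nonempty open set $\Theta$. The laws with densities $e^{\theta\cdot T-\psi(\theta)}$, $\theta\in\Theta$, form a regular minimal exponential family. These assumptions hold throughout, and we identify laws with their densities.

We use the following standard facts~\cite{brown}. The function $\psi$ is convex and lower semicontinuous on $\R^k$. On $\Theta$ it is real analytic with positive definite Hessian. The map $\nabla\psi$ is an analytic diffeomorphism from $\Theta$ onto an open convex set $M$. We write $\theta(m)$ for its inverse, $P_m$ for the member under which $T$ has mean $m$, and $V(m)=\nabla^2\psi(\theta(m))$ for the variance function.

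A class is \emph{mean convex} if it equals $\{P_m:m\in K\}$ for a nonempty compact convex $K\subset M$. It is a \emph{segment} if $K$ is a line segment. For a null class $\cC_0$, an alternative class $\cC_1$, and $\varepsilon\in(0,1)$, a test $\varphi_n:\mathcal X^n\to[0,1]$ has level $\varepsilon$ if $\E_{P^{\otimes n}}\varphi_n\leq\varepsilon$ for all $P\in\cC_0$. Its Type II error is
\[
\beta_n(\varphi_n)=\sup_{Q\in\cC_1}\E_{Q^{\otimes n}}[1-\varphi_n],
\]
and $\beta_n^\star(\varepsilon;\cC_0,\cC_1)$ is the infimum of $\beta_n(\varphi_n)$ over tests of level $\varepsilon$.

\subsection{Definitions}

\begin{definition}
For real $\lambda$, let $H_\lambda(Q,P)=\int Q^\lambda P^{1-\lambda}d\mu$. For $\lambda>0$, $\lambda\neq1$, let $D_\lambda(Q\|P)=(\lambda-1)^{-1}\log H_\lambda(Q,P)$, and let $D$ be the KL divergence. The infima of these divergences over $Q\in\cC_1$ and $P\in\cC_0$ are $D_\lambda(\cC_1\|\cC_0)$ and $D(\cC_1\|\cC_0)$. A pair attaining the former is a \emph{projected pair} of order $\lambda$.
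\end{definition}

For members with natural parameters $\theta_P$ and $\theta_Q$,
\begin{equation}
\log H_\lambda(Q,P)=\psi\big(\lambda\theta_Q+(1-\lambda)\theta_P\big)-\lambda\psi(\theta_Q)-(1-\lambda)\psi(\theta_P).
\label{eq:H}
\end{equation}
Projected pairs of mean convex classes therefore exist at every order, by compactness and lower semicontinuity.

\begin{definition}
Let $v_\eta(m)=\eta^{\mathsf T}V(m)\eta=\operatorname{Var}_{P_m}(\eta\cdot T)$ and
\[
S_m(u,\eta)=\partial_u^2v_\eta(m),
\]
where $\partial_u$ differentiates in $m$ along $u$. The family is \emph{slice concave} if $S_m(u,\eta)\leq0$ for all $m\in M$ and all $u,\eta$ with $u\cdot\eta=0$. It is \emph{slice affine} if $S_m(u,\eta)=0$ for all such $m,u,\eta$.
\end{definition}

Every family with $k=1$ is slice affine. So is the family of all full support laws on a finite alphabet, where $S_m(u,\eta)=-2(u\cdot\eta)^2$. Both appear in~\cite{source}. In general, $-S_m$ is the Ma--Trudinger--Wang tensor of the cost $\psi(x-y)$, as displayed in~\cite[Eq.~(6)]{kz}. Our proofs do not rely on results from optimal transport.

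%##################################################
\section{Bounds}

\subsection{Converse bound}
\label{sec:converse}

For $\lambda>1$, define
\[
\overline D_{\lambda,n}=\inf_{\Pi_0,\Pi_1}D_\lambda\Big(\int Q^{\otimes n}d\Pi_1(Q)\,\Big\|\int P^{\otimes n}d\Pi_0(P)\Big),
\]
where $\Pi_i$ ranges over priors on $\cC_i$. A test of level $\varepsilon$ keeps that level under every null mixture, and its smallest power is at most its power under any alternative mixture. H\"older's inequality thus gives
\begin{equation}
1-\beta_n^\star(\varepsilon;\cC_0,\cC_1)\leq\Gamma_n^{\rm mix}(\varepsilon):=\inf_{\lambda>1}\exp\Big\{-\frac{\lambda-1}{\lambda}\Big[\log\frac1\varepsilon-\overline D_{\lambda,n}\Big]_+\Big\}.
\label{eq:mix}
\end{equation}
Let $\Gamma_n^{\rm pair}(\varepsilon)$ be the same expression with $nD_\lambda(\cC_1\|\cC_0)$ in place of $\overline D_{\lambda,n}$. This is the converse of~\cite[Thm.~1]{source}. Point mass priors show that $\Gamma_n^{\rm mix}\leq\Gamma_n^{\rm pair}$.

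\begin{theorem}
\label{thm:converse}
(i) If the family is slice affine, then $\overline D_{\lambda,n}=nD_\lambda(\cC_1\|\cC_0)$ for all mean convex classes, all $\lambda>1$, and all $n\geq1$. Hence $\Gamma_n^{\rm mix}=\Gamma_n^{\rm pair}$.

(ii) Otherwise there are two classes, one a segment and the other a singleton, a rate $r>D(\cC_1\|\cC_0)$, and $\kappa<1$ such that
\[
\Gamma_n^{\rm mix}(e^{-nr})\leq\kappa\,\Gamma_n^{\rm pair}(e^{-nr})\qquad\text{for every }n\geq1.
\]
A prior with two atoms suffices.
\end{theorem}

Appendix~\ref{app:converse} contains the proof.

For the convex finite alphabet classes of~\cite{source}, part (i) shows that mixtures give nothing. Part (ii) applies already to two independent Bernoulli variables, where $S_m(u,\eta)=-2(u_1^2\eta_1^2+u_2^2\eta_2^2)$.

\subsection{Achievability bound}
\label{sec:achievability}

Fix $\lambda\in(0,1)$ and a projected pair $(Q^\star,P^\star)$, and put $h=\log(Q^\star/P^\star)$. The \emph{projected test} of~\cite[Thm.~2]{source} rejects the null when
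\[
\sum_{i=1}^nh(X_i)\geq\tau:=\frac{\log(1/\varepsilon)-n(1-\lambda)D_\lambda(\cC_1\|\cC_0)}{\lambda}.
\]
The guarantee proved there for convex classes of laws is that this test has level $\varepsilon$ and Type II error at most
\begin{equation}
B_n(\varepsilon):=\exp\Big\{-\frac{1-\lambda}{\lambda}\Big[nD_\lambda(\cC_1\|\cC_0)-\log\frac1\varepsilon\Big]\Big\}.
\label{eq:B}
\end{equation}

\begin{theorem}
\label{thm:achievability}
Fix $\lambda\in(0,1)$.

(i) If the family is slice concave, then for all mean convex classes, every projected pair, and all $n$ and $\varepsilon$, the projected test has level $\varepsilon$ and Type II error at most $B_n(\varepsilon)$. Both bounds also hold for independent observations with different laws from the relevant class.

(ii) Otherwise there are a segment $\cC_0$ and a singleton $\cC_1$, with a unique projected pair, for which both of the following hold.
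\begin{enumerate}
\item[(a)] For some $r>0$ and all large $n$, the projected test with $\varepsilon=e^{-nr}$ does not have level $\varepsilon$.
\item[(b)] For some $r,c>0$ and all large $n$, every test whose Type I error is at most $e^{-nr}$ under all products $P_1\otimes\dots\otimes P_n$ of null laws has Type II error at least $e^{cn}B_n(e^{-nr})$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:achievability} contains the proof.

The criterion does not involve $\lambda$. If the guarantee holds for all classes at one order, it holds at every order in $(0,1)$. In that case it also has the optimal exponent.

\begin{corollary}
\label{cor:exponent}
In a slice concave family, for mean convex classes and $0<r<D(\cC_1\|\cC_0)$,
\[
\lim_{n\to\infty}-\frac1n\log\beta_n^\star(e^{-nr};\cC_0,\cC_1)=\max_{0<\lambda<1}\frac{1-\lambda}{\lambda}\big[D_\lambda(\cC_1\|\cC_0)-r\big],
\]
and a projected test attains this exponent.
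\end{corollary}

Appendix~\ref{app:exponent} contains the proof.

%##################################################
\section{Classifying the families}

\subsection{Normal forms for slice affine families}
\label{sec:normal}

In dimension one, slice affinity is no restriction. In higher dimensions it leaves finitely many possibilities, up to affine maps of the graph of $\psi$.

\begin{theorem}
\label{thm:normal}
Let $k\geq2$. The family is slice affine if and only if there are affine coordinates $z_0,\dots,z_k$ on $\R^{k+1}$ in which the graph $\{(\psi(\theta),\theta):\theta\in\Theta\}$ is contained in one of the $k+3$ hypersurfaces
\begin{align}
e^{z_0}+e^{z_1}+\dots+e^{z_k}&=1,\label{eq:I}\\
e^{z_1}+\dots+e^{z_k}&=\cos z_0,\label{eq:II}\\
\tfrac12(z_1^2+\dots+z_p^2)+e^{z_{p+1}}+\dots+e^{z_k}&=z_0,\qquad 0\leq p\leq k.\label{eq:III}
\end{align}
\end{theorem}

Appendix~\ref{app:normal} contains the proof.

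The multinomial family satisfies $e^{-\psi/N}+\sum_ie^{\theta_i-\psi/N}=1$, and the negative multinomial family satisfies $e^{-\psi/N}+\sum_ie^{\theta_i}=1$. Both are of type~\eqref{eq:I}. The hyperbolic family of~\cite{casalis} is of type~\eqref{eq:II}. Products of Gaussian shift and Poisson families are of type~\eqref{eq:III}. So is the product of one Bernoulli and one exponential variable, since $e^{-\psi}+e^{\theta_1-\psi}=-\theta_2$.

The normal forms correspond to the orbits found by Hassairi~\cite{hassairi}, who starts from a prescribed polynomial form of the variance function. Here no form is prescribed. By Theorems~\ref{thm:converse} and~\ref{thm:normal}, the list follows from the requirement that mixtures never improve the R\'enyi converse.

\subsection{Finite alphabets with binary statistics}
\label{sec:binary}

Let $\mathcal X$ be finite, let $\mu$ have full support, and let $T$ take values in $\{0,1\}^k$. This includes the hierarchical log-linear models. Call the family a \emph{product of saturated models} if the coordinates of $T$ split into blocks that are independent under every member, and the law of each block ranges over all full support laws on its set of values.

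A \emph{threshold test} rejects when $\sum_ig(X_i)>\tau$, accepts when $\sum_ig(X_i)<\tau$, and rejects with a fixed probability in case of equality. The score $g:\mathcal X\to\R$, the threshold, and this probability may all depend on $n$. The calibrated projected tests of~\cite[Prop.~1]{source} are of this form.

\begin{theorem}
\label{thm:binary}
Under these assumptions, the following hold.

(i) A product of saturated models is slice concave. It is slice affine if and only if it has one block.

(ii) Any other family is not slice concave. It contains a segment $\cC_0$ and a singleton $\cC_1$ such that, for some $0<r<D(\cC_1\|\cC_0)$, every sequence of threshold tests of level $e^{-nr}$ satisfies
\[
\limsup_{n\to\infty}-\frac1n\log\beta_n(\varphi_n)<\liminf_{n\to\infty}-\frac1n\log\beta_n^\star(e^{-nr};\cC_0,\cC_1).
\]
\end{theorem}

Appendix~\ref{app:binary} contains the proof.

For example, part (ii) applies to a Markov chain of three bits, with $T=(x_1,x_2,x_3,x_1x_2,x_2x_3)$.

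%##################################################
\section{Which families always have a least favourable pair?}
\label{sec:lf}

A pair in $\cC_0\times\cC_1$ is \emph{least favourable at sample size $n$} if its optimal Type II error equals $\beta_n^\star(\varepsilon;\cC_0,\cC_1)$ for every $\varepsilon\in(0,1)$. For $k=1$, separated intervals have such a pair at every $n$~\cite[Prop.~4]{source}. If $V$ is constant, then $T$ is Gaussian with known covariance. Any two mean convex classes then have such a pair, namely the closest pair in the norm given by $V^{-1}$; see~\cite{burnashev} and~\cite[Sec.~2.3.1]{gjn}. There are no further cases.

\begin{theorem}
\label{thm:lf}
If $k\geq2$ and $V$ is not constant, there are a segment $\cC_0$ and a singleton $\cC_1$ that have no least favourable pair at any sample size.
\end{theorem}

Appendix~\ref{app:lf} contains the proof.

%##################################################
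\section{Illustrations}
\label{sec:examples}

The counterexamples above use short segments, and their losses may be small. We now give two explicit problems with large losses.

The first uses the family $\mathcal N(\zeta,\sigma^2I_d)$, with $T(x)=(x,|x|^2)$ and mean parameter $(\zeta,|\zeta|^2+d\sigma^2)$. It is not a good observation scheme, because some exponential moments of $T$ are infinite. For $d=1$, the sign of its curvature was computed in~\cite{kz}.

\begin{proposition}
\label{prop:gauss}
This family is slice concave for every $d\geq1$. For $d\geq2$, $r=8d$, and the mean convex classes
\[
\cC_0=\{\mathcal N(0,I_d)\},\qquad \cC_1=\{\mathcal N(\zeta,\sigma^2I_d):|\zeta|^2+d\sigma^2=2d,\ \sigma\geq1\},
\]
there is $C_d<\infty$ such that $\Gamma_n^{\rm mix}(e^{-nr})\leq C_d\,n^{-(d-1)/4}\,\Gamma_n^{\rm pair}(e^{-nr})$ for all $n\geq1$.
\end{proposition}

Thus the projected test is valid for all mean convex classes in this family, while mixtures can improve the converse by a power of $n$ that grows with the dimension.

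The second problem uses $k$ independent exponential variables with means $m_1,\dots,m_k$.

\begin{proposition}
\label{prop:exp}
Fix $k\geq2$ and $q>1$. Put $r_c=k(q-1-\log q)$ and fix $r\in(r_c/k,r_c)$. Let $\cC_1$ contain only the law with all means equal to $q$, and let
\[
\cC_0=\{P_m:m_1+\dots+m_k=k,\ m_j\geq\delta\text{ for all }j\}.
\]
For all small $\delta>0$, we have $D(\cC_1\|\cC_0)=r_c$ and $\beta_n^\star(e^{-nr};\cC_0,\cC_1)\to0$. However, every sequence of threshold tests of level $e^{-nr}$ whose scores are projected log-likelihood ratios, of any orders in $(0,1)$, has Type II error tending to one.
\end{proposition}

Appendix~\ref{app:examples} contains both proofs.

%##################################################
\section{Conclusion}

For mean convex classes in a regular minimal exponential family of dimension at least two, three nested conditions on the variance function govern the reduction to a pair. Slice concavity is equivalent to the guarantee for the projected test. Slice affinity is equivalent to the absence of any gain from mixtures in the R\'enyi converse, and it leaves $k+3$ normal forms. Constancy is equivalent to the existence of least favourable pairs. Each equivalence concerns all classes in the family, and particular classes may behave better.

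Some questions are not settled here. Theorem~\ref{thm:converse} compares two R\'enyi bounds, and does not measure the distance from either to the exact minimax error. We also do not know, beyond binary statistics, the exact condition under which a recalibrated projected test always attains the i.i.d.\ exponent. The proof of Theorem~\ref{thm:binary} suggests that concavity of $\sqrt{v_\eta}$ on slices is the relevant local condition.

%##################################################
\appendices
\section{Bounds}

\subsection{Identities}

Let $\Lambda(m,\eta)=\log\E_{P_m}e^{\eta\cdot T}=\psi(\theta(m)+\eta)-\psi(\theta(m))$, which may be $+\infty$. Take $P=P_m$, $Q=P_{m'}$, and $\Delta=\theta(m')-\theta(m)$. Wherever~\eqref{eq:H} is finite, its derivatives along $u$ in $m$ and in $m'$ are, respectively,
\begin{equation}
(1-\lambda)\,\partial_u\Lambda(m,\lambda\Delta)\qquad\text{and}\qquad\lambda\,\partial_u\Lambda(m',(\lambda-1)\Delta).
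\label{eq:first}
\end{equation}
Here $\partial_u$ acts only on the first argument of $\Lambda$. With $\phi(\lambda)=\log H_\lambda(Q,P)$, the member $W_\lambda\propto Q^\lambda P^{1-\lambda}$ satisfies
\begin{equation}
D(W_\lambda\|P)=\lambda\phi'(\lambda)-\phi(\lambda),\qquad D(W_\lambda\|Q)=(\lambda-1)\phi'(\lambda)-\phi(\lambda).
\label{eq:tilt}
\end{equation}
We also use the standard change of measure inequality. For any laws with $D(W\|P)<a$, the weak law of large numbers for $\log(W/P)$ gives, uniformly over tests,
\begin{equation}
\E_{W^{\otimes n}}\varphi_n\leq e^{na}\,\E_{P^{\otimes n}}\varphi_n+o(1).
\label{eq:change}
\end{equation}

\subsection{A maximum principle}

Part (a) below is a form of Loeper's maximum principle~\cite{loeper}, and the second derivative argument follows the idea of Kim and McCann~\cite{km}. We give a full proof, which also handles infinite values.

\begin{lemma}
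\label{lem:max}
Let $m_t=m_0+tu$, $t\in[0,1]$, lie in $M$. Put $f(t)=\Lambda(m_t,\eta)$ and assume $f(0)<\infty$.
\begin{enumerate}
\item[(a)] If the family is slice concave and $f'(0)\leq0$, then $f(1)\leq f(0)$.
\item[(b)] If the family is slice affine and $f'(0)\geq0$, then $f(1)\geq f(0)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Assume $u\neq0$. The function $f$ is lower semicontinuous, and it is smooth on the relatively open set where it is finite. On that set put
\[
\theta_t=\theta(m_t),\qquad\xi=\dot\theta_t=V(m_t)^{-1}u,\qquad z=\nabla\psi(\theta_t+\eta)-m_t.
\]
Then $f'=z\cdot\xi$ and $f''=v_\xi(m_t+z)-v_\xi(m_t)+z\cdot\ddot\theta_t$. Differentiating $\nabla^2\psi(\theta_t)\dot\theta_t=u$ gives
\[
z\cdot\ddot\theta_t=-\nabla^3\psi(\theta_t)[\xi,\xi,V(m_t)^{-1}z]=-\partial_zv_\xi(m_t).
\]
Since $M$ is convex, Taylor's formula yields
\[
f''(t)=\int_0^1(1-s)\,S_{m_t+sz}(z,\xi)\,ds.
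\]
Write $z=z_\perp+f'\xi/|\xi|^2$ with $z_\perp\cdot\xi=0$. As $S$ is a quadratic form in its first argument, replacing that argument by $z_\perp$ changes the integral by at most $C|f'|$. Here $C$ is uniform on any compact interval where $f$ is finite. Hence $f''\leq C|f'|$ in case (a), and $|f''|\leq C|f'|$ in case (b).

In case (a), let $I$ be the component of $\{f<\infty\}$ containing $0$. If $f'(t_2)>0$ for some $t_2\in I$, Gr\"onwall's inequality, started at the last zero of $f'$ before $t_2$, gives a contradiction. So $f\leq f(0)$ on $I$. By lower semicontinuity $I$ is closed, and therefore $I=[0,1]$.

In case (b), suppose first that $f$ is finite on $[0,1]$. By Gr\"onwall's inequality, $f'$ vanishes everywhere or nowhere. So $f$ is monotone, whatever the sign of $f'(0)$, and the claim follows. The claim is trivial if $f(1)=\infty$. It remains to show that $f$ is finite on $[0,1]$ when it is finite at both ends.

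Let $J$ be the set of $s\in[0,1]$ for which $f_s(t)=\Lambda(m_t,s\eta)$ is finite for all $t$. It contains $0$ and is relatively open. For $s\in J$, monotonicity in $t$ and convexity in $s$ give $f_s\leq\max\{0,f(0),f(1)\}$. By lower semicontinuity $J$ is closed, so $1\in J$.
\end{IEEEproof}

\subsection{A local construction}

\begin{lemma}
\label{lem:local}
Fix $m\in M$, nonzero $u,\eta_0$ with $u\cdot\eta_0=0$, and $\alpha\in\R\setminus\{0,1\}$. Put $R_t=P_{m+tu}$ and $Z_t=R_t/R_0$. Let $v,v',S$ be the value and the first two derivatives of $t\mapsto v_{\eta_0}(m+tu)$ at $0$. There are members $U\neq R_0$ and $W\propto U^\alpha R_0^{1-\alpha}$, and constants $t_0,c>0$, such that the following hold for $0<|t|\leq t_0$, with $\Phi(a,t)=\log H_a(U,R_t)$.
\begin{enumerate}
\item[(a)] $\alpha(\alpha-1)[\Phi(\alpha,t)-\Phi(\alpha,0)]>0$.
\item[(b)] $\log\E_WZ_t^2\leq t^2/c$. If $S\neq0$, then $S\log\E_WZ_t\geq ct^2$.
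\item[(c)] If $\alpha\notin[0,1]$, then $\Phi(a,t)\geq\Phi(\alpha,0)+(a-\alpha)\Phi_a(\alpha,0)$ for all real $a$. This also holds at $t=0$.
\item[(d)] If $\alpha>0$ and $S>v'^2/(2v)$, some member $W'$ satisfies $D(W'\|R_t)<D(W\|R_0)$ and $\E_{W'}\log(U/R_0)>\E_W\log(U/R_0)$.
\item[(e)] If $v'\neq0$, then $\Phi_t(a,0)\neq0$ for all $a\neq\alpha$ close to $\alpha$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The analytic expansion $\Lambda(m,\eta)=\eta\cdot m+\frac12v_\eta(m)+O(|\eta|^3)$ may be differentiated term by term. The function $\eta\mapsto\partial_u\Lambda(m,\eta)$ vanishes at $0$ and has gradient $u$ there. Its zero set therefore contains a curve $\eta=\delta\eta_0+O(\delta^2)$, along which $\eta\cdot u=-\frac12\delta^2v'+O(\delta^3)$. For such $\eta$, put $F(s,t)=\Lambda(m+tu,s\eta)$. At $(s,t)=(1,0)$ we have $F_t=0$ and
\begin{equation}
F_{tt}=\tfrac12\delta^2S+O(\delta^3),\qquad F_{st}=\tfrac12\delta^2v'+O(\delta^3),\qquad F_{ss}=\delta^2v+O(\delta^3).
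\label{eq:F}
\end{equation}
Let $U$ and $W$ have natural parameters $\theta(m)+\eta/\alpha$ and $\theta(m)+\eta$. We choose $\delta>0$ small, and then $t_0$ and $c$ small.

By~\eqref{eq:first}, $\Phi_t(a,0)=(1-a)F_t(a/\alpha,0)$. Together with~\eqref{eq:H}, this gives, at $(\alpha,0)$,
\[
\Phi_t=0,\qquad\Phi_{at}=\frac{1-\alpha}{\alpha}F_{st},\qquad\Phi_{aa}=\frac{F_{ss}}{\alpha^2},\qquad\Phi_{tt}=\alpha(\alpha-1)\,u^{\mathsf T}V(m)^{-1}u+O(\delta).
\]
Parts (a) and (e) follow.

For (b), note that $\log\E_WZ_t=F(1,t)-F(1,0)$, and use~\eqref{eq:F}. The function $\log\E_WZ_t^2$ is smooth near $0$ and vanishes at $0$. Its derivative there is $2F_t(1,0)=0$.

If $\alpha\notin[0,1]$, the Hessian of $\Phi$ at $(\alpha,0)$ is positive definite, because $\Phi_{at}^2=O(\delta^4)$. The difference $G(a,t)$ of the two sides in (c) is then nonnegative on a rectangle $|a-\alpha|\leq a_0$, $|t|\leq t_0$, and vanishes only at its centre. After shrinking $t_0$, we have $G(\alpha\pm a_0,t)>G(\alpha,t)$. Convexity in $a$ extends $G\geq0$ to all $a$.

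For (d), define $s(t)$ near $s(0)=1$ by $F_s(s(t),t)=F_s(1,0)$. The member $W_t$ with natural parameter $\theta(m+tu)+s(t)\eta$ gives $\eta\cdot T$ the same mean as $W$ does. The function
\[
J(t)=D(W_t\|R_t)=s(t)F_s(1,0)-F(s(t),t)
\]
satisfies $J'(0)=0$ and
\[
J''(0)=-F_{tt}+\frac{F_{st}^2}{F_{ss}}=-\frac{\delta^2}{2}\Big(S-\frac{v'^2}{2v}\Big)+O(\delta^3)<0.
\]
So $J(t)<J(0)$. Increasing $s(t)$ slightly preserves this inequality and increases the mean of $\eta\cdot T$. This proves (d), since $\log(U/R_0)$ is $\eta\cdot T/\alpha$ plus a constant.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

\begin{IEEEproof}
(i) Suppose first that $D_\lambda(\cC_1\|\cC_0)<\infty$. Take a projected pair, with log-likelihood ratio $h$ and $H=H_\lambda(Q^\star,P^\star)$. Since the pair minimises $H_\lambda$, both derivatives in~\eqref{eq:first} are nonnegative in directions pointing into the classes. Now $h$ is $\Delta\cdot T$ plus a constant, and $1-\lambda<0$. Lemma~\ref{lem:max}(a) for the null and Lemma~\ref{lem:max}(b) for the alternative therefore give
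\[
\E_Pe^{\lambda h}\leq H\leq\E_Qe^{(\lambda-1)h}\qquad(P\in\cC_0,\ Q\in\cC_1).
\]
Let $L=\exp\sum_ih(X_i)$, and let $\overline P,\overline Q$ be mixtures of product laws over the two classes. By H\"older's inequality,
\[
H^n\leq\E_{\overline Q}L^{\lambda-1}\leq H_\lambda(\overline Q,\overline P)^{1/\lambda}\big(\E_{\overline P}L^\lambda\big)^{(\lambda-1)/\lambda}\leq H_\lambda(\overline Q,\overline P)^{1/\lambda}H^{n(\lambda-1)/\lambda}.
\]
Thus $H_\lambda(\overline Q,\overline P)\geq H^n$, as required.

Since $\Theta$ is open, the orders above one with $D_\lambda(\cC_1\|\cC_0)<\infty$ form a nonempty open interval $(1,\bar\lambda)$. If $\bar\lambda<\infty$, compactness and joint lower semicontinuity of~\eqref{eq:H} give $D_\lambda(\cC_1\|\cC_0)\to\infty$ as $\lambda\uparrow\bar\lambda$. Monotonicity in the order then gives $\overline D_{\lambda,n}=\infty$ for $\lambda\geq\bar\lambda$.

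(ii) Choose $m$ and orthogonal $u,\eta_0$ with $S\neq0$. If $S>0$, apply Lemma~\ref{lem:local} with $\alpha=2$, and take $\cC_0=\{R_t:|t|\leq t_0\}$ and $\cC_1=\{U\}$. If $S<0$, apply it with $\alpha=-1$ and exchange the two classes. Recall that $H_\lambda(R_t,U)=H_{1-\lambda}(U,R_t)$.

In both cases, let $\phi(\lambda)=\log H_\lambda(Q,P)$ for the pair with $t=0$. Put $r=2\phi'(2)-\phi(2)$ and $E=\phi'(2)-\phi(2)$. Both are positive by~\eqref{eq:tilt}. Lemma~\ref{lem:local}(c) says that $\log H_\lambda(Q,P)\geq\lambda(r-E)-r$ for every pair. Equivalently,
\[
\frac{\lambda-1}{\lambda}\big[r-D_\lambda(Q\|P)\big]\leq E\qquad(\lambda>1),
\]
with equality at $\lambda=2$ and $t=0$. Hence $\Gamma_n^{\rm pair}(e^{-nr})=e^{-nE}$ and $r>D_2(\cC_1\|\cC_0)\geq D(\cC_1\|\cC_0)$.

Put $t=t_0/\sqrt n$, $Z=R_t^{\otimes n}/R_0^{\otimes n}$, and $b=1-\alpha\in\{-1,2\}$. The signs of $b$ and $S$ are opposite. By Lemma~\ref{lem:local}(b), there are $c_1,c_2>0$, independent of $n$, with
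\[
b\,\E_{W^{\otimes n}}[Z-1]\leq-c_1,\qquad\E_{W^{\otimes n}}(Z-1)^2\leq c_2.
\]
Let $\overline R=(1-s)R_0^{\otimes n}+sR_t^{\otimes n}$ with $0<s\leq1/2$. Since $(1+x)^b\leq1+bx+2x^2$ for $x\geq-1/2$,
\[
H_\alpha(U^{\otimes n},\overline R)=e^{n\phi(2)}\,\E_{W^{\otimes n}}\big(1+s(Z-1)\big)^b\leq e^{n\phi(2)}(1-c_1s+2c_2s^2).
\]
Fix $s$ so small that the last factor is some $\kappa^2<1$. The left side is the order two Hellinger integral between the alternative and null mixtures. Taking $\lambda=2$ in~\eqref{eq:mix} gives $\Gamma_n^{\rm mix}(e^{-nr})\leq\kappa e^{-n(r-\phi(2))/2}=\kappa e^{-nE}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:achievability}}
\label{app:achievability}

\begin{IEEEproof}
(i) The projected pair maximises $H_\lambda$; call the maximum $H$. Both derivatives in~\eqref{eq:first} are nonpositive in directions pointing into the classes. Lemma~\ref{lem:max}(a) gives
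\begin{equation}
\E_Pe^{\lambda h}\leq H,\qquad\E_Qe^{(\lambda-1)h}\leq H\qquad(P\in\cC_0,\ Q\in\cC_1).
\label{eq:moments}
\end{equation}
As in~\cite[Lemma~1]{source}, independence and Markov's inequality bound the two errors by $e^{-\lambda\tau}H^n=\varepsilon$ and $e^{(1-\lambda)\tau}H^n=B_n(\varepsilon)$. The observations need not have a common law.

(ii) Apply Lemma~\ref{lem:local} with $S>0$ and $\alpha=\lambda$. Take $\cC_0=\{R_t:|t|\leq t_0\}$ and $\cC_1=\{U\}$. By part (a) of the lemma, $(U,R_0)$ is the unique projected pair. Put $t=t_0$. By part (b), $g:=\log\E_WZ_t>0$. Since $e^{\lambda h}=HW/R_0$, we have $\E_{R_t}e^{\lambda h}=He^g$.

For (a), let $\widetilde W\propto R_te^{\lambda h}$ and $r=\lambda\E_{\widetilde W}h-\log H$. Then $D(\widetilde W\|R_t)=r-g$, so $r>0$. At $\varepsilon=e^{-nr}$ the threshold is $n\E_{\widetilde W}h$. By the central limit theorem, the rejection probability under $\widetilde W^{\otimes n}$ tends to $1/2$. By~\eqref{eq:change}, the rejection probability under $R_t^{\otimes n}$ is at least $e^{-n(r-g+o(1))}$.

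For (b), let $r=D(W\|R_0)$ and $E=D(W\|U)>0$. By~\eqref{eq:tilt}, $B_n(e^{-nr})=e^{-nE}$. Put $\overline P=(1-s)R_0+sR_t$. Since $\log(1+x)\geq x-x^2$ for $x\geq-1/2$, for small $s>0$ we have
\[
D(W\|\overline P)=r-\E_W\log\big(1+s(Z_t-1)\big)<r.
\]
Put $W'=(1-\gamma)W+\gamma U$. For small $\gamma>0$, convexity gives $D(W'\|\overline P)<r$ and $D(W'\|U)\leq(1-\gamma)E$. The law $\overline P^{\otimes n}$ is a mixture of products of null laws, so any test as in (b) has $\E_{\overline P^{\otimes n}}\varphi_n\leq e^{-nr}$. By~\eqref{eq:change}, $\E_{W'^{\otimes n}}\varphi_n\to0$ uniformly over these tests. Applying~\eqref{eq:change} to $1-\varphi_n$ shows that the Type II error is at least $e^{-n((1-\gamma)E+o(1))}$. Take $c=\gamma E/2$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:exponent}}
\label{app:exponent}

\begin{IEEEproof}
For a pair with $D(Q\|P)>r$, the derivative of $\frac{1-\lambda}{\lambda}[D_\lambda(Q\|P)-r]$ in $\lambda$ is $[r-D(W_\lambda\|P)]/\lambda^2$. By~\eqref{eq:tilt}, $D(W_\lambda\|P)$ increases from $0$ to $D(Q\|P)$, with positive derivative on $(0,1)$. So the maximising order is unique and depends smoothly on the pair. The maximum is $E(P,Q)=D(W_\lambda\|Q)$.

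Let $(P^\star,Q^\star)$ minimise $E$ over the classes, and let $\lambda$ be its maximising order. The derivatives of $E$ in the means are $-1/\lambda$ times those in~\eqref{eq:first}. Hence the first order conditions used for~\eqref{eq:moments} hold, and so does~\eqref{eq:moments} with $H=H_\lambda(Q^\star,P^\star)$. H\"older's inequality gives
\[
H_\lambda(Q,P)\leq(\E_Qe^{(\lambda-1)h})^\lambda(\E_Pe^{\lambda h})^{1-\lambda}\leq H
\]
for every pair. So $(Q^\star,P^\star)$ is projected, and its test attains the exponent $E(P^\star,Q^\star)$.

For $0<\lambda'<\lambda$ we have $D(W_{\lambda'}\|P^\star)<r$. Two uses of~\eqref{eq:change} bound the exponent of any tests of level $e^{-nr}$ by $D(W_{\lambda'}\|Q^\star)$, which tends to $E(P^\star,Q^\star)$ as $\lambda'\uparrow\lambda$. By Theorem~\ref{thm:achievability}(i), every order gives an achievable exponent, so $\lambda$ attains the stated maximum.
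\end{IEEEproof}

%##################################################
\section{Classifying the families}

\subsection{Proof of Theorem~\ref{thm:normal}}
\label{app:normal}

Let $Y=\R^{k+1}$ with basis $e_0,\dots,e_k$. We work with the reflected graph $y(\theta)=(-\psi(\theta),\theta)$. Subscripts on $y$, $\nu$, and $\psi$ denote derivatives in $\theta$. With $m=\nabla\psi(\theta)$, define the linear form
\[
\nu(a)=a_0+\sum_{i=1}^km_ia_i\qquad(a\in Y).
\]
The tangent vectors $y_i=e_i-m_ie_0$ span $\ker\nu$, and $y_{ij}=-V_{ij}e_0$. For $\eta\in\R^k$, put $\tilde\eta=\sum_i\eta_iy_i=(-\eta\cdot m,\eta)$.

\begin{IEEEproof}[Proof of sufficiency]
Let $F$ be the left side minus the right side of one of~\eqref{eq:I}--\eqref{eq:III}. On $\{F=0\}$, the gradient is nonzero and the Hessian is a fixed linear function of the gradient. Indeed, the Hessian is diagonal in $z$. An exponential variable has $F_{ii}=F_i$. In~\eqref{eq:II}, $F_{00}=\sum_{i\geq1}F_i$. A quadratic variable in~\eqref{eq:III} has $F_{ii}=-F_0$.

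This property is preserved by affine maps. So in the original coordinates, $\nabla^2F=B(\nabla F)$ on the graph, with $B$ linear. Differentiating $F(y(\theta))=0$ once gives $\nabla F=\rho\nu$ with $\rho\neq0$. Differentiating twice gives $\nabla^2F[\tilde\eta,\tilde\eta]=\rho\,v_\eta(m)$. Hence $v_\eta(m)=B(\nu)[\tilde\eta,\tilde\eta]$. Where $\eta\cdot m$ is constant, $\tilde\eta$ is constant and $\nu$ is affine in $m$. So the family is slice affine.
\end{IEEEproof}

\begin{IEEEproof}[Proof of necessity]
\emph{Step 1: the variance function is a polynomial.} Translating $T$ changes the graph by a linear map, so assume $0\in M$. Let $p_j(m,\eta)$ be the term of degree $j$ in the Taylor series of $v_\eta(m)$ at $m=0$. Each term satisfies $\partial_u^2p_j=0$ whenever $u\cdot\eta=0$.

Fix $\eta\neq0$ and use $\eta\cdot m$ as the first coordinate of $m$. Then $p_j$ is homogeneous of degree $j$ and affine in the other coordinates. For $j\geq2$ it is therefore divisible by $(\eta\cdot m)^{j-1}$. This holds for every $\eta\neq0$, so it holds over the field of rational functions of $\eta$. As $k\geq2$, the coefficients of $\eta\cdot m$ have no common factor. Gauss's lemma then gives divisibility in $\R[\eta,m]$.

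Since $p_j$ is quadratic in $\eta$, it vanishes for $j\geq4$. Moreover, $p_2$ is $\eta\cdot m$ times a bilinear form in $(\eta,m)$, and $p_3$ is $(\eta\cdot m)^2$ times a linear form in $m$. By analyticity, on all of $M$ the function $v_\eta(m)$ is a quadratic form in $\tilde\eta$ with coefficients affine in $m$. Equivalently, there is a fixed symmetric bilinear map $\circ:Y\times Y\to Y$ such that
\begin{equation}
V_{ij}=\nu(y_i\circ y_j).
\label{eq:circ}
\end{equation}

\emph{Step 2: a constraint on the product.} We have $\nu_i(y_j)=V_{ij}$. By~\eqref{eq:circ}, the form $\nu_i-\nu(y_i\circ\,\cdot\,)$ vanishes on $\ker\nu$ and is thus a multiple of $\nu$. Evaluating it at $e_0$ gives
\begin{equation}
\nu_i(a)=\nu(y_i\circ a)-\omega_i\nu(a),\qquad\omega_i:=\nu(y_i\circ e_0).
\label{eq:nu}
\end{equation}
Differentiating~\eqref{eq:circ} now yields
\[
\psi_{ijl}=\nu\big(y_i\circ(y_j\circ y_l)\big)-\omega_iV_{jl}-\omega_jV_{il}-\omega_lV_{ij}.
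\]
So the first term on the right is symmetric in $i,j,l$. With
\[
N(a,b,c)=a\circ(b\circ c)-b\circ(a\circ c),
\]
this means that $\nu(N(a,b,c))=0$ for all $a,b,c\in\ker\nu$. In the basis $y_i$ these are polynomial identities in $m$, so they hold for all $m\in\R^k$. By scaling and continuity, they hold for every nonzero linear form $\nu$ on $Y$. In particular, $N(a,b,b)\in\operatorname{span}\{a,b\}$ for all $a,b\in Y$.

\emph{Step 3: an associative algebra.} This step adapts Weyl's argument for projectively flat connections~\cite{weyl}. Fix $b\neq0$. The map $a\mapsto N(a,b,b)$ sends $b$ to zero. It induces a map of $Y/\R b$ for which every nonzero vector is an eigenvector. The induced map is thus a scalar, equal to $k^{-1}\operatorname{tr}N(\cdot,b,b)$. Write this scalar as $q(b,b)$, with $q$ symmetric and bilinear.

The polynomial vector $N(a,b,b)-q(b,b)a$ is parallel to $b$, so its $i$th coordinate is divisible by $b_i$. It therefore equals $w(a,b)b$ with $w$ bilinear. Taking $a=b$ gives $w(b,b)=-q(b,b)$. Polarisation gives
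\[
N(a,b,c)+N(a,c,b)=2q(b,c)a+w(a,b)c+w(a,c)b.
\]
Take the trace in $c$, and write $L_a=a\circ\,\cdot\,$. The left side gives $\operatorname{tr}(L_aL_b-L_{a\circ b})$, which is symmetric in $a,b$. The right side gives $2q(a,b)+(k+2)w(a,b)$. Hence $w$ is symmetric, and $w=-q$.

Define a commutative product on $A=\R\mathbf1\oplus Y$, with unit $\mathbf1$, by
\[
ab=a\circ b-q(a,b)\mathbf1\qquad(a,b\in Y).
\]
The $Y$ component of $a(bc)-b(ac)$ is $N(a,b,c)-q(b,c)a+q(a,c)b$. It vanishes when $a=b$ and when $b=c$, so it is alternating. Its cyclic sum is zero by commutativity. It therefore vanishes identically.

Thus the multiplication operators $\hat L_a$ of $A$ satisfy $[\hat L_a,\hat L_b]x=\sigma(a,b,x)\mathbf1$ for a trilinear form $\sigma$. The $Y$ component of the Jacobi identity reads
\[
\sigma(a,b,x)c+\sigma(b,c,x)a+\sigma(c,a,x)b=0\qquad(a,b,c\in Y,\ x\in A).
\]
Since $\dim Y\geq3$, any independent $a,b$ extend to an independent triple. So $\sigma=0$. The multiplication operators commute, and $A$ is associative.

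\emph{Step 4: an equation for the graph.} Extend $\nu$ to $A$ by $\nu(\mathbf1)=0$. Since $\nu(y_i)=0$, equation~\eqref{eq:nu} becomes $\nu_i(x)=\nu(y_ix)-\omega_i\nu(x)$ for all $x\in A$. Fix $\theta^0\in\Theta$, let $\ell$ be the value of $\nu$ at $\theta^0$, and put $z=y(\theta)-y(\theta^0)$. The linear form $\ell_\theta(x)=\nu(e^{-z}x)$ satisfies $\partial\ell_\theta/\partial\theta_i=-\omega_i\ell_\theta$. As $\Theta$ is connected, $\ell_\theta$ is a nonzero multiple of $\ell$. Since $\ell_\theta(e^z)=\nu(\mathbf1)=0$, the graph satisfies
\begin{equation}
\ell(e^z)=0.
\label{eq:ell}
\end{equation}

\emph{Step 5: the possible algebras.} Put $\langle x,x'\rangle=\ell(xx')$. By~\eqref{eq:circ}, this form is positive definite on the span of the $k$ vectors $y_i(\theta^0)$. The orthogonal complement is a plane containing $\mathbf1$. The vector $\mathbf1$ is isotropic, and it is not orthogonal to all of $A$ because $\ell\neq0$. So the form is nondegenerate, with signature $(k+1,1)$.

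The algebra $A$ is a product of local algebras, and distinct factors are orthogonal. Exactly one factor $A_0$ is not positive definite. On any other factor, the multiplication operators are symmetric and commute, so they are simultaneously diagonalisable. Being local, that factor is $\R$, and $\ell$ is positive on its unit.

Let $\mathfrak m$ be the maximal ideal of $A_0$. If $\mathfrak m=0$, then $A_0$ is $\R$ or $\mathbb C$. Otherwise, the orthogonal complement $\mathfrak m^\perp$ in $A_0$ is the annihilator of $\mathfrak m$. This is a proper ideal, so it lies in $\mathfrak m$ and is totally isotropic. By the signature it is a line $\R s$, and $A_0/\mathfrak m=\R$. Nondegeneracy lets us take $\ell(s)=1$.

The form is positive definite on $\mathfrak m/\R s$. Each element of $\mathfrak m$ acts on this space as a symmetric nilpotent operator, hence as zero. So $\mathfrak m$ has a basis $x_1,\dots,x_p,s$ with $x_ix_j=\delta_{ij}s$ and $s\mathfrak m=0$, where $0\leq p\leq k$.

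Equation~\eqref{eq:ell} is unchanged when a multiple of $\mathbf1$ is added to $z$. Since $Y\cong A/\R\mathbf1$, we may represent $z$ so that its $A_0$ component has zero real scalar part. Each other factor contributes a positive multiple of some $e^{z_i}$ to $\ell(e^z)$. The contribution of $A_0$ is as follows.
\begin{itemize}
\item If $A_0=\R$, it is a negative constant.
\item If $A_0=\mathbb C$, it is a negative multiple of a shifted cosine.
\item Otherwise, at $\sum_{i\leq p}z_ix_i+z's$, it is $\frac12\sum_{i\leq p}z_i^2+z'$ plus an affine function of $z_1,\dots,z_p$.
\end{itemize}
Affine changes of coordinates turn these three cases into~\eqref{eq:I},~\eqref{eq:II}, and~\eqref{eq:III}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:binary}}
\label{app:binary}

\begin{IEEEproof}
(i) In a saturated block $B$, every function of $T_B$ is affine in $T_B$. So $\E_{P_m}(\eta_B\cdot T_B)^2$ is affine in $m$, and $S_m(u,\eta)=-2\sum_B(\eta_B\cdot u_B)^2$. Both claims follow.

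(ii) We first show that the family is a product of saturated models if
\begin{equation}
S_m(u,\eta)\leq\frac{(\partial_uv_\eta(m))^2}{2v_\eta(m)}\qquad\text{whenever }m\in M,\ \eta\neq0,\ u\cdot\eta=0.
\label{eq:sd}
\end{equation}
Fix $i\neq j$ and $u$ with $u_i=0$. Apply~\eqref{eq:sd} to the orthogonal vectors $u-\gamma u_je_i$ and $e_i+\gamma e_j$. Since $V_{ii}=m_i(1-m_i)$, this gives $2\gamma\,\partial_u^2V_{ij}\leq O(\gamma^2)$ for both signs of $\gamma$. So the quadratic form $u\mapsto\partial_u^2V_{ij}$ vanishes when $u_i=0$, and by symmetry when $u_j=0$. It is therefore a multiple of $u_iu_j$. Symmetry of third derivatives shows that the multiple does not depend on $m$. Hence
\[
\E_{P_m}[T_iT_j]=\rho\,m_im_j+L(m)
\]
with $\rho$ constant and $L$ affine.

Every value $x$ of $T$ lies in the closure of $M$ and is a vertex of the cube. So the law of $T$ tends to the point mass at $x$ as $m\to x$. It follows that $(1-\rho)T_iT_j=L(T)$. Taking expectations gives $\rho(1-\rho)m_im_j=\rho L(m)$ on $M$. There are two possibilities. Either $\rho=0$ and $T_iT_j=L(T)$, which we denote by $i\sim j$, or $\rho=1$ and $V_{ij}\equiv0$. Put $i\sim i$, since $T_i^2=T_i$.

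The relation is transitive. Otherwise there are distinct indices with $i\sim j\sim l$ and $V_{il}\equiv0$. Then
\[
0=\frac{\partial V_{il}}{\partial\theta_j}=\frac{\partial V_{ij}}{\partial\theta_l}=\frac{\partial L(m)}{\partial\theta_l}-m_iV_{jl}.
\]
The first term on the right is a linear combination of entries of $V$, so it has degree at most two in $m$. The second has degree three, a contradiction.

Thus $V$ is block diagonal, $\psi$ is a sum over blocks, and the blocks are independent. For $i,j$ in a block $B$, conditioning the identity $T_iT_j=L(T)$ on $T_B$ shows that $T_iT_j$ is affine in $T_B$. The affine functions of $T_B$ then form an algebra that separates its finitely many values. So they are all the functions of $T_B$, and the block is saturated.

Now suppose the family is not a product of saturated models. Then~\eqref{eq:sd} fails somewhere, and $S>0$ there. Apply Lemma~\ref{lem:local} at that point with $\alpha=1/2$. Put $\cC_0=\{R_t:|t|\leq t_0\}$, $\cC_1=\{U\}$, $r=D(W\|R_0)$, and $E=D(W\|U)$. For any law $P'$ on $\mathcal X$, Jensen's inequality, part (a) of the lemma, and~\eqref{eq:tilt} give
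\[
D(P'\|U)+D(P'\|R_t)\geq-2\log H_{1/2}(U,R_t)\geq E+r.
\]
Taking $P'=U$ shows that $r<D(\cC_1\|\cC_0)$. For $\gamma>0$, reject the null when the empirical law $P'$ satisfies $D(P'\|U)<E-\gamma$. By the method of types, this test has level $e^{-nr}$ for large $n$ and exponent at least $E-\gamma$. So the optimal exponent is at least $E$.

Suppose threshold tests of level $e^{-nr}$ have limiting exponent at least $E$ along a subsequence. Absorb each threshold into its score $g_n$. These scores are eventually nonzero, since otherwise the tests are constant. After rescaling and passing to a further subsequence, $g_n\to g\neq0$. The law of large numbers and~\eqref{eq:change} give, for every law $P'$,
\begin{equation}
\E_{P'}g>0\ \Rightarrow\ \min_{|t|\leq t_0}D(P'\|R_t)\geq r,\qquad\E_{P'}g<0\ \Rightarrow\ D(P'\|U)\geq E.
\label{eq:separate}
\end{equation}
Moving $W$ slightly towards $R_0$ or towards $U$ shows that $\E_Wg=0$. Let $h=\log(U/R_0)$. The derivative of $D(\cdot\|R_0)$ at $W$, along a signed measure $\pi$ of total mass zero, is $\frac12\int h\,d\pi$. By~\eqref{eq:separate}, $\int h\,d\pi<0$ implies $\int g\,d\pi\leq0$. So $g$ is a positive multiple of $h-\E_Wh$. The law $W'$ of Lemma~\ref{lem:local}(d) now contradicts~\eqref{eq:separate}.
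\end{IEEEproof}

%##################################################
\section{Least favourability}
\label{app:lf}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lf}]
We first recall why a least favourable pair is projected at every order in $(0,1)$. At each level, it has the largest optimal Type II error among all pairs. For each $c>0$ it therefore maximises
\[
\inf_{0<\varepsilon<1}\big[c\varepsilon+\beta_n^\star(\varepsilon;\{P\},\{Q\})\big]=\int\min\{Q^{\otimes n},cP^{\otimes n}\}\,d\mu^{\otimes n}.
\]
Integrating against $\lambda(1-\lambda)c^{\lambda-2}\,dc$ over $(0,\infty)$ gives $H_\lambda(Q,P)^n$, which proves the claim.

Since $V$ is not constant, the cubic form $\eta\mapsto\nabla^3\psi(\theta(m))[\eta,\eta,\eta]$ is nonzero for some $m$. It is odd, so it is not constant on the ellipsoid $\eta^{\mathsf T}V(m)\eta=1$, which is connected because $k\geq2$. Hence it has a nonzero derivative at some $\eta_0$ along some tangent vector $\xi$. With $u=V(m)\xi$, we get $u\cdot\eta_0=0$ and
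\[
v'=\nabla^3\psi(\theta(m))[\eta_0,\eta_0,\xi]\neq0.
\]
Apply Lemma~\ref{lem:local} with $\alpha=1/2$, and take $\cC_0=\{R_t:|t|\leq t_0\}$ and $\cC_1=\{U\}$. By part (a), the only projected pair of order $1/2$ has $t=0$. By part (e), this pair is not projected at nearby orders.
\end{IEEEproof}

%##################################################
\section{Illustrations}
\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:gauss}}

\begin{IEEEproof}
Write $\eta=(a,b)$ and $m=(\zeta,s)$. If $b=0$, then $v_\eta=|a|^2(s-|\zeta|^2)/d$, which is concave. If $b\neq0$, put $w=|\zeta+a/(2b)|^2$. On a slice, $w+d\sigma^2$ equals a constant $c$, and
\[
v_\eta=b^2(4\sigma^2w+2d\sigma^4)=\frac{2b^2}{d}(c^2-w^2).
\]
This is concave because $w^2$ is convex in $\zeta$.

The class $\cC_1$ corresponds to the ball $\{(\zeta,2d):|\zeta|^2\leq d\}$. Let $P=\mathcal N(0,I_d)$ and $G(\lambda,Q)=\frac{\lambda-1}{\lambda}[r-D_\lambda(Q\|P)]$. For $\sigma=1$ we have $D_\lambda(Q\|P)=\lambda d/2$, so $G(4,Q)=9r/16$.

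Consider any $(\lambda,Q)$ with $G\geq9r/16$. Then $(\lambda-1)/\lambda\geq9/16$ and $D_\lambda(Q\|P)\leq r$. Finiteness forces $\sigma^2<\lambda/(\lambda-1)\leq16/9$, so $|\zeta|^2\geq2d/9$. Also,
\[
D_\lambda(Q\|P)=\frac{\lambda|\zeta|^2}{2(\lambda-(\lambda-1)\sigma^2)}+D_\lambda\big(\mathcal N(0,\sigma^2I_d)\,\|\,P\big)\geq\frac{\lambda|\zeta|^2}{2},
\]
so $\lambda\leq72$. By upper semicontinuity, $G$ attains its supremum at some $(\lambda,Q)$ with $\lambda>2$ and $\zeta\neq0$.

Keep this $\sigma$, and let the prior put the Gaussian mean at $|\zeta|\omega$, with $\omega$ uniform on the unit sphere. Write $\overline Q$ for the resulting mixture. The product density depends on $\omega$ only through the factor $e^{\omega\cdot z}$, where $z=|\zeta|\sigma^{-2}\sum_ix_i$. By Laplace's method, $\chi(z)=\int e^{\omega\cdot z}d\omega$ lies between two positive multiples of $(1+|z|)^{-(d-1)/2}e^{|z|}$. With $p=(\lambda-1)(d-1)/2$, this gives $\chi(z)^\lambda\leq C(1+|z|)^{-p}\chi(\lambda z)$. By rotation invariance,
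\[
H_\lambda(\overline Q,P^{\otimes n})\leq C\,H_\lambda(Q,P)^n\,\E_{W_\lambda^{\otimes n}}(1+|z|)^{-p}.
\]
The law $W_\lambda$ is Gaussian with nonzero mean. So $|z|$ is at least a constant times $n$, outside an event of exponentially small probability, and the expectation is $O(n^{-p})$. In~\eqref{eq:mix} this gains a factor $O(n^{-p/\lambda})$, and $p/\lambda\geq(d-1)/4$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:exp}}

\begin{IEEEproof}
Let $Q$ be the alternative and $\mathbf1=(1,\dots,1)$. For $\lambda\in(0,1)$, put $c=\lambda/(\lambda+(1-\lambda)q)<\lambda$. Two uses of the inequality of arithmetic and geometric means give, on $\cC_0$,
\[
\frac{H_\lambda(Q,P_m)}{H_\lambda(Q,P_{\mathbf1})}=\prod_j\frac{m_j^\lambda}{cm_j+1-c}\leq\prod_jm_j^{\lambda-c}\leq1,
\]
with equality only at $m=\mathbf1$. So $(Q,P_{\mathbf1})$ is the unique projected pair at every order in $(0,1)$. Letting $\lambda\uparrow1$ gives $D(\cC_1\|\cC_0)=D(Q\|P_{\mathbf1})=r_c$.

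Choose a closed ball $B$ around $q\mathbf1$ such that $D(P_w\|P)>r$ for all $w\in B$ and $P\in\cC_0$. Reject the null when the sample mean lies in $B$. Given $P_m\in\cC_0$, let $w$ minimise $D(P_w\|P_m)$ over $B$, and put $\eta=\theta(w)-\theta(m)$. Then $\eta\cdot x\geq\eta\cdot w$ on $B$. Markov's inequality bounds the Type I error by $e^{-nD(P_w\|P_m)}\leq e^{-nr}$. The Type II error tends to zero by the law of large numbers.

The projected score is an increasing affine function of $\sum_jx_j$. So a test based on it compares the sample average of $\sum_jx_j$ with some threshold $\tau_n$. Put
\[
m=(k-(k-1)\delta,\delta,\dots,\delta),\qquad w=(kq,\delta,\dots,\delta).
\]
As $\delta\downarrow0$, $D(P_w\|P_m)\to r_c/k<r$. For small $\delta$, inequality~\eqref{eq:change} shows that a test of level $e^{-nr}$ rejects with vanishing probability under $P_w^{\otimes n}$. Hence $\liminf_n\tau_n\geq kq+(k-1)\delta$. Under $Q$ the sample average tends to $kq$, so the Type II error tends to one.
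\end{IEEEproof}

%##################################################
\end{document}
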